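\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Def}[theorem]{Definition}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-rank Probabilistic PCA under any missing-data mechanism\\ that leaves a connected pattern}
\author{Claude}
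\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Missing Not At Random (MNAR) data usually restrict the mechanism that hides the values. We show that in probabilistic principal component analysis (PPCA) with many factors, a condition on the observed pattern alone is enough. We consider an $n\times p$ data matrix with $r$ factors, where $r\to\infty$ and $r=o(\min\{n,p\})$. The loadings are well conditioned and diffuse (Gaussian loadings qualify), and the noise variance is negligible against the variance of an entry. The mechanism may depend on the whole matrix in any way. Suppose that every split of the rows and columns into two macroscopic groups is crossed by order $np$ observed entries. Then a polynomial-time method based on the weighted nuclear norm estimates the signal, its covariance, the rank, and the means of all but $o(p)$ variables, with vanishing relative error. If the condition fails for a pattern fixed in advance, hiding $o(np)$ further entries makes consistent imputation impossible. In particular, an adversary may hide any fixed fraction below one half of each row and column, and one half is sharp. In this range the convex program can fail to be exact at every rank $r=o(\min\{n,p\})$, and can be inconsistent at every fixed rank.
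\end{abstract}

\section{Introduction}

Data are Missing Not At Random (MNAR) when their absence depends on values that are not observed \cite{rubin}. The observed values are then a biased sample, and inference usually proceeds by restricting the mechanism. One may assume that it is known \cite{bdgw}, that the observation probabilities have a low-rank or smooth structure \cite{machen,bc,cnxz}, or that certain conditional independences hold \cite{mohan,nabi,li}. These assumptions concern the hidden values, so they are hard to justify.

Sportisse, Boyer and Josse \cite{sbj} asked how far the low-rank structure of probabilistic principal component analysis (PPCA) \cite{tb} can stand in for a model of the mechanism. With $r$ factors, their estimators need $r$ known \emph{pivot} variables on which the mechanism does not depend. Their covariance estimators are justified in the limit of vanishing noise, and they leave the estimation of $r$ open. Nuclear norm completion \cite{cr,mht} appears in their study as a baseline meant for ignorable mechanisms.

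Deterministic results on matrix completion apply to every mechanism, but ask much of the pattern. Under incoherence, they tolerate the deletion of a fraction $O(1/r)$ of each row and column \cite{cjsc}, or need a pattern whose second singular value is $O(1/r)$ times the first \cite{bj}. Liu et al.\ \cite[Theorem 4.2]{llyw} state an exact recovery result when each row and column keeps more than three quarters of the energy of every direction of the relevant singular subspace. With Gaussian factors, hiding a well-chosen $5\%$ of one column violates this condition. Chatterjee \cite{chatterjee} characterizes the patterns from which \emph{all} bounded matrices of bounded rank can be stably recovered. These patterns have no macroscopic empty block. Other results need a fully observed block attached to each target entry \cite{adss}, or treat particular rules, such as observing the positive entries \cite{relu}.

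\paragraph{Contributions.} We study PPCA with a growing number of factors, well-conditioned diffuse loadings, and a vanishing noise-to-signal ratio. The dependence of the pattern on the data is unrestricted.
\begin{itemize}
\item We prove that weighted nuclear norm completion has vanishing relative error whenever the bipartite graph of observed entries has a spectral gap bounded away from zero (Theorem~\ref{thm:main}). The gap is computed from the pattern. It may be an arbitrarily small constant, so most entries, and entire blocks, may be missing.
\item We characterize the patterns that allow consistent imputation, up to changes of $o(np)$ entries. Asymptotic connectivity is sufficient under every mechanism (Theorem~\ref{thm:ppca}), and necessary even for patterns fixed in advance (Proposition~\ref{prop:nec}). The covariance of the signal, the rank and almost all the means are also estimated, in relative error.
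\item We deduce that the critical fraction of each row and column that an adversary may hide is one half, and that every smaller fraction is handled in polynomial time (Corollary~\ref{cor:half}).
\item We show that this does not come from exact recovery. With less than a third of each row and column hidden, the program can fail to be exact, and at fixed rank it can be inconsistent (Proposition~\ref{prop:limits}).
\end{itemize}

The weighted norm is due to \cite{ss,fsss}. The new ingredient is a decoupling lemma (Lemma~\ref{lem:dec}), which lets us treat a value-dependent pattern much as if it were independent of the factors. Its proof borrows four tools: conditioning on a small amount of side information \cite{rt,eldan}, control of adaptivity by mutual information \cite{xr}, Talagrand's transport inequality \cite{talagrand}, and band-limited deconvolution \cite{sc}.

\section{PPCA with an arbitrary mechanism: the role of connectivity}

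\paragraph{Setting.} The data matrix is
\begin{equation}\label{eq:model}
Y=\one\alpha^T+M+\epsilon\in\R^{n\times p},\qquad M=WB .
\end{equation}
The mean $\alpha\in\R^p$, the loading matrix $B\in\R^{r\times p}$ and the rank $r$ are unknown. The rows $w_i$ of $W$ are independent $\mathcal N(0,\Id_r)$ vectors, and $\epsilon$ has independent $\mathcal N(0,\sigma^2)$ entries. We observe the pattern $\Omega\in\{0,1\}^{n\times p}$ and the entries $Y_{ij}$ with $\Omega_{ij}=1$. A \emph{mechanism} is any conditional law of $\Omega$ given $(W,\epsilon)$. It may be deterministic, and it need not treat the rows independently.

We write $\avg_i$, $\avg_j$, $\avg_{ij}$ for uniform averages over all rows, columns or entries. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_\op$ are the nuclear, Frobenius and operator norms. Set
\[
\Lambda=(BB^T/p)^{1/2},\qquad v_j=\Lambda^{-1}B_{.j},\qquad\text{so that}\qquad \avg_j v_jv_j^T=\Id_r,\quad M_{ij}=\ip{w_i}{\Lambda v_j}.
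\]
Limits are taken along a sequence of models satisfying the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} $r\to\infty$ and $r/\min\{n,p\}\to0$.
\item\label{A2} The eigenvalues of $\Lambda$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.
\item\label{A3} The loadings are \emph{diffuse}: for some sequence $\rho\to0$,
\begin{align}
\avg_{j,k}|\ip{v_j}{v_k}|^3&\le\rho\, r^2,\label{eq:A3a}\\
\avg_j|v_j^THv_j-\tr H|&\le\rho\sqrt r\,\|H\|_F\qquad\text{for all }H\in\R^{r\times r}.\label{eq:A3b}
\end{align}
\end{enumerate}
Since $\avg_{j,k}\ip{v_j}{v_k}^2=r$, condition \eqref{eq:A3a} says that strongly correlated pairs of variables carry little of the total squared correlation. Condition \eqref{eq:A3b} says that every macroscopic group of variables loads on the factors in about the same way.

\begin{prop}[Gaussian loadings]\label{prop:gauss}
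Let the columns of $B$ be independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma$ has its eigenvalues in $[2/\kappa^2,\kappa^2/2]$. Under \ref{A1}, Assumptions \ref{A2} and \ref{A3} hold with probability tending to one.
\end{prop}

Under these assumptions $\|M\|_F^2\asymp npr$ and $\|M\|_*\asymp r\sqrt{np}$ with probability tending to one. A typical entry of $M$ has variance of order $r$. Our consistency results ask for $\sigma^2=o(r)$, which includes every fixed noise level. Selection bias does not vanish in this regime. For instance, hiding the largest $40\%$ of a column shifts its observed mean by a fixed multiple of its standard deviation, whatever the rank.

\paragraph{Connected patterns.} View the rows and columns as the vertices of a bipartite graph whose edges are the observed entries. Give each row volume $1/n$ and each column volume $1/p$, so that the total volume is $2$. For a set $S$ of vertices, let $\cut(S)$ be the number of edges leaving $S$, divided by $np$. For $0<\theta\le1/2$, put
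\[
\phi_\theta(\Omega)=\min\{\cut(S):\ \theta\le\vol(S)\le2-\theta\}.
\]

\begin{Def}[Connectivity]
The pattern is \emph{asymptotically connected} if $1/\phi_\theta(\Omega)$ is asymptotically bounded in probability for every fixed $\theta\in(0,1/2]$.

The \emph{gap} of a rectangle $\cI\times\cJ$ of rows and columns is the largest $h$ such that, for all real $(s_i)$ and $(t_j)$,
\begin{equation}\label{eq:gap}
\frac1{np}\sum_{i\in\cI,\,j\in\cJ}\Omega_{ij}(s_i-t_j)^2\ \ge\ h\min_{c\in\R}\Big\{\frac1n\sum_{i\in\cI}(s_i-c)^2+\frac1p\sum_{j\in\cJ}(t_j-c)^2\Big\}.
\end{equation}
The rectangle is \emph{$h$-admissible} if its gap is at least $h$, $|\cI|\ge n/2$ and $|\cJ|\ge p/2$.
\end{Def}

The gap is the second smallest eigenvalue of a weighted graph Laplacian. The next result shows that connectivity is needed even when the pattern is independent of the data.

\begin{prop}[Necessity]\label{prop:nec}
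Assume \ref{A1}--\ref{A3}, and let $\Omega$ be deterministic and not asymptotically connected. Along a subsequence, one can hide a deterministic set of $o(np)$ further entries so that the following holds for some $c>0$. There are loadings $B'$, obtained by changing the signs of some columns of $B$, such that every estimator $\tilde M$ satisfies
\[
\mathbb P\big(\|\tilde M-M\|_F^2\ge c\,npr\big)\ge\tfrac12-o(1)
\]
under $B$ or under $B'$. The same holds for estimators of $Y$.
\end{prop}

Sign changes preserve \ref{A2} and \ref{A3}. Both propositions are proved in Appendix~\ref{app:sec2}.

\section{Estimators and their guarantees}

Fix a rectangle $\cI\times\cJ$, and in this paragraph set $\Omega$ to zero outside it. Let $d_i=\avg_j\Omega_{ij}$ and $e_j=\avg_i\Omega_{ij}$ be the observation rates. The weighted nuclear norm is
\begin{equation}\label{eq:norm}
\|X\|_\Omega=\big\|\diag(d)^{1/2}X\diag(e)^{1/2}\big\|_*
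=\frac{\sqrt{np}}2\min_{X_{ij}=\ip{x_i}{y_j}}\avg_{ij}\Omega_{ij}\big(|x_i|^2+|y_j|^2\big).
\end{equation}
Given an upper bound $\bar\sigma\ge\sigma$, let $(\hat X,\hat\mu)$ be a measurable solution of
\begin{equation}\label{eq:prog}
\text{minimize }\|X\|_\Omega\quad\text{subject to}\quad \avg_{ij}\Omega_{ij}(Y_{ij}-\mu_j-X_{ij})^2\le2\bar\sigma^2,
\end{equation}
over $\mu\in\R^p$ and matrices $X$ supported on $\cI\times\cJ$. This is a semidefinite program. It uses neither the rank nor any model of the mechanism.

\subsection{Toy example: a constant matrix}

Suppose that there is no mean and no noise, and that all entries of $M$ equal $1$. Let $X$ agree with $M$ on the observed entries and satisfy $\|X\|_\Omega\le\|M\|_\Omega$. For an optimal factorization in \eqref{eq:norm},
\[
\avg_{ij}\Omega_{ij}|x_i-y_j|^2=\avg_{ij}\Omega_{ij}\big(|x_i|^2+|y_j|^2-2\big)\le0 .
\]
If the graph is connected, all the $x_i$ and $y_j$ coincide, so $X=M$.

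Here is, informally, how this extends to PPCA. Suppose we had $x_i=A_iw_i$, with both $A_i$ and the pattern independent of $w_i$. Fitting entry $(i,j)$ would suggest $A_i^Ty_j=\Lambda v_j$, and hence
\begin{equation}\label{eq:heur}
\ip{y_j}{A_iv_j}\approx\ip{\Lambda v_j}{v_j}\approx\tr\Lambda\qquad\text{on the observed entries.}
\end{equation}
The right side is constant, so the toy computation gives $y_j\approx A_iv_j$. Connectivity then makes all the $A_i$ nearly equal.

Under MNAR this independence is false, and the pattern of a row may nearly reveal $w_i$. We therefore never condition on the pattern. We enlarge it to the smoothed set of entries at which $X$ is close to $M$. When $r$ is large, the statistics of that set which matter can be computed from side information that says little about $w_i$. This yields \eqref{eq:heur} on most observed entries.

\subsection{Recovery of the signal}

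Write $M_{\cI\times\cJ}$ for $M$ with its entries outside the rectangle set to zero.

\begin{theorem}[Completion under any mechanism]\label{thm:main}
Assume \ref{A1}--\ref{A3}. Fix $h,\delta\in(0,1]$, and suppose that $\sigma^2\le\bar\sigma^2\le\delta r$. Let the pattern and the rectangle $\cI\times\cJ$ depend on $(W,\epsilon)$ in any way. Let $\mathcal E$ be the event that the rectangle is $h$-admissible. Then
\[
\limsup\ \E\Big[\one_{\mathcal E}\,\min\Big\{1,\frac{\|\hat X-M_{\cI\times\cJ}\|_*}{r\sqrt{np}}\Big\}\Big]\le C\,\delta^{1/6},
\]
where $C$ depends only on $\kappa$ and $h$. In particular, the limit is zero if $\bar\sigma^2=o(r)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The mechanism may select the worst pattern for the matrix at hand, so the bound is uniform over admissible patterns. The proof uses only feasibility and the inequality $\|\hat X\|_\Omega\le\|M\|_\Omega+o(r\sqrt{np})$, so an approximate minimizer is enough.

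\subsection{Algorithm}

An asymptotically connected pattern may contain a few badly connected rows and columns. We remove them by recursive spectral partitioning, as in \cite{kvv}.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input: the observed data, the bounds $\kappa$ and $\bar\sigma$, and a threshold $h\ge0$.}
\begin{enumerate}[itemsep=1pt]
\item Start from the full rectangle. While its gap is below $h$, delete the rows and columns given by Lemma~\ref{lem:prune}. If the remaining volume falls below $3/2$, return zero estimates. Call the final rectangle $\cI\times\cJ$.
\item Solve \eqref{eq:prog} on $\cI\times\cJ$.
\item In the singular value decomposition of $\hat X$, set the singular values below $\sqrt{np}/(2\kappa)$ to zero, and cap the others at $2\kappa\sqrt{np}$. Call the result $\hat M$.
\item Let $\hat r=\operatorname{rank}\hat M$, and choose $\hat B\in\R^{\hat r\times p}$ with $\hat B^T\hat B=\hat M^T\hat M/n$.
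\item For $j\in\cJ$, let $\hat\alpha_j$ be the mean of $Y_{ij}-\hat M_{ij}$ over the $i\in\cI$ with $\Omega_{ij}=1$. Impute with $\hat Y_{ij}=\hat\alpha_j+\hat M_{ij}$.
\end{enumerate}
The algorithm solves at most $n+p$ eigenvalue problems in Step 1, followed by one semidefinite program and one singular value decomposition.

\subsection{Estimation of the PPCA parameters and imputation}

\begin{theorem}[Connectivity is sufficient]\label{thm:ppca}
Assume \ref{A1}--\ref{A3} and $\sigma^2\le\bar\sigma^2=o(r)$. There is a sequence of thresholds $h\to0$, not depending on the mechanism, with the following property. Under every mechanism whose pattern is asymptotically connected, Algorithm 1 satisfies $|\cJ|/p\to1$ and $\hat r/r\to1$ in probability, and each of
\[
\frac{\|\hat M-M\|_F^2}{\|M\|_F^2},\qquad
\frac{\|\hat B^T\hat B-B^TB\|_F}{\|B^TB\|_F},\qquad
\frac{\sum_{j\in\cJ}(\hat\alpha_j-\alpha_j)^2}{\tr(B^TB)},\qquad
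\frac{\sum_{i\le n,\,j\in\cJ}(\hat Y_{ij}-Y_{ij})^2}{\|M\|_F^2}
\]
tends to zero in probability. If the gap of the full rectangle exceeds a positive constant with probability tending to one, the same holds with $h=0$, that is, with every row and column retained.
\end{theorem}

Together with Proposition~\ref{prop:nec}, this says that in the present regime, and up to changes of $o(np)$ entries, the same patterns allow consistent imputation whether they are fixed in advance or chosen after seeing the data. The sequence of thresholds is not explicit. It is not needed in the next statement.

\begin{cor}[The threshold is one half]\label{cor:half}
Assume \ref{A1}--\ref{A3} and $\sigma^2\le\bar\sigma^2=o(r)$. The conclusions of Theorem~\ref{thm:ppca} hold with $h=0$ under every mechanism such that, for fixed $a,b>0$, either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item at most a fraction $1/2-a$ of each row and of each column is hidden, or
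\item any two rows share at least $ap$ observed columns, and each column has at least $bn$ observed entries.
\end{enumerate}
For even $n$ and $p$, there is a deterministic pattern hiding exactly half of each row and column under which no estimator of $M$ is consistent for all loadings satisfying \ref{A2} and \ref{A3}.
\end{cor}

Case (ii) includes data in which a fixed fraction of the variables is complete and each of the others is observed a fixed fraction of the time. Unlike pivots, the complete variables may influence the mechanism. Both results are proved in Appendix~\ref{app:ppca}.

\section{Limits of the convex estimator}

Theorem~\ref{thm:main} asserts approximate recovery, and it needs $r\to\infty$. For this estimator, neither feature can be removed.

\begin{prop}\label{prop:limits}
Let $\sigma=\bar\sigma=0$ and $r/\min\{n,p\}\to0$, and let $B$ have independent $\mathcal N(0,1)$ entries. Hide entry $(i,j)$ exactly when $|W_{i1}|>1$ and $|B_{1j}|>1$, and use the full rectangle. With probability tending to one, less than a third of each row and column is hidden, and:
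\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $M$ is not a solution of \eqref{eq:prog}, nor of the same program with the unweighted nuclear norm;
\item if $r$ is fixed, every solution of \eqref{eq:prog} satisfies $\|\hat X-M\|_*\ge0.08\,\|M\|_*/r$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:limits}. A mechanism can thus spoil individual directions by aligning an empty block with them. Theorem~\ref{thm:main} shows that it cannot spoil a positive proportion of the directions.

\section*{Conclusion}

In PPCA with many diffuse factors and relatively small noise, consistent imputation is governed by the connectivity of the observed pattern, however that pattern depends on the values. Our guarantees are asymptotic and averaged over entries. They give no useful rate in $r$, and the exponent $1/6$ is unlikely to be optimal. We do not know whether another polynomial-time method recovers noiseless data of growing rank exactly up to the threshold one half. Patterns of vanishing density are also not covered.

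\appendix

\section{Proofs for Section 2}\label{app:sec2}

We use two standard facts throughout. First, the empirical second moment matrix of $n$ i.i.d.\ uniformly sub-Gaussian vectors in $\R^r$ is within $o_P(1)$ of its mean in operator norm when $r/n\to0$ \cite{vershynin}. Second, Mirsky's inequality \cite{mirsky} states that the $\ell^1$ (respectively $\ell^2$) distance between the ordered singular values of two matrices is at most their distance in nuclear (respectively Frobenius) norm.

\subsection{Proof of Proposition \ref{prop:gauss}}

Write $B_{.j}=\Gamma^{1/2}g_j$ with $g_j$ standard Gaussian, and let $S=\avg_jg_jg_j^T$. Then $\|S-\Id\|_\op=o_P(1)$, which gives \ref{A2}. Assumption \ref{A3} is invariant under a common orthogonal transformation of the $v_j$, so we may take $v_j=S^{-1/2}g_j$.

We have $\ip{v_j}{v_k}=pP_{jk}$, where $P$ is a uniformly distributed projection of rank $r$. The entry $P_{jj}$ has the law $\mathrm{Beta}(r/2,(p-r)/2)$, so $\E P_{jj}^3\le15(r/p)^3$. Given $P_{jj}$, the vector $(P_{jk})_{k\ne j}$ is uniform on a sphere of radius at most $\sqrt{P_{jj}}$. Hence
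\[
\E\avg_{j,k}|\ip{v_j}{v_k}|^3=O(r^3/p+r^{3/2})=o(r^2),
\]
and \eqref{eq:A3a} follows from Markov's inequality.

For a nonempty set $J$ of columns, let $T_J=\sum_{j\in J}g_jg_j^T$ and $F_J=\|T_J^{1/2}-|J|^{1/2}\Id\|_F$. Then
\[
\E F_J^2\le\E\|T_J-|J|\,\Id\|_F^2/|J|=r(r+1).
\]
By Mirsky's inequality, $F_J$ is a $1$-Lipschitz function of $(g_j)$. Gaussian concentration and a union bound give $\max_JF_J\le r+1+2\sqrt p$ with probability at least $1-2^pe^{-2p}$. When also $\|S\|_\op\le4$,
\[
\max_J\tfrac1p\|T_J-|J|\,\Id\|_F\le3(r+1+2\sqrt p)/\sqrt p=o(\sqrt r).
\]
Replacing $g_j$ by $v_j$ changes $T_J/p$ by $o_P(1)$ in operator norm, uniformly in $J$. So $\max_J\|p^{-1}\sum_{j\in J}(v_jv_j^T-\Id)\|_F=o_P(\sqrt r)$. Applying this to $J=\{j:v_j^THv_j>\tr H\}$ and to its complement gives \eqref{eq:A3b}.\qed

\subsection{Proof of Proposition \ref{prop:nec}}

For some $\theta>0$, along a subsequence, there are vertex sets $S$ with $\theta\le\vol(S)\le2-\theta$ and $\cut(S)\to0$. Hide the observed entries that cross $S$. Define $W'$ and $B'$ by changing the signs of the rows of $W$ and the columns of $B$ that lie in $S$. Then $W'$ has the law of $W$. The matrix $M'=W'B'$ equals $-M$ on the crossing pairs and $M$ elsewhere. With the same $\alpha$ and $\epsilon$, the two models give identical observations.

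If $S$ contains fractions $a$ of the rows and $b$ of the columns, the fraction of crossing pairs is $a+b-2ab\ge\theta/2$. By \ref{A2}, and by \eqref{eq:A3b} with $H=\Id$,
\[
\E\|M-M'\|_F^2=4\sum_{(i,j)\text{ crossing}}|B_{.j}|^2\ge4\kappa^{-2}(\theta/2-\rho)\,npr .
\]
This squared norm is a sum of $n$ independent Gaussian quadratic forms on $\R^r$, each of operator norm at most $4\kappa^2p$. Its variance is therefore $O(np^2r)=o((npr)^2)$. So $\|M-M'\|_F^2\ge\kappa^{-2}\theta\,npr$ with probability tending to one. Any estimate is at distance at least $\|M-M'\|_F/2$ from $M$ or from $M'$. The same argument applies to $Y$, since $Y-Y'=M-M'$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $\delta\le1/2$. Put $\eta=\delta^{1/3}$. Constants $C$ depend only on $(\kappa,h)$. Constants $C_\delta$ and the terms $o(\cdot)$ may also depend on $\delta$. All bounds are for sufficiently large $r$. The symbol $\Eb$ denotes expectation combined with the uniform average over whichever of the indices $i,j$ appear. We often use
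\begin{gather}
\big\|(\ip{a_i}{b_j})_{ij}\big\|_*\le\sqrt{np}\,\big(\avg_i|a_i|^2\,\avg_j|b_j|^2\big)^{1/2},\label{eq:nuc}\\
\avg_j|Av_j|^2=\|A\|_F^2,\qquad \|\avg_jv_jz_j^T\|_F^2\le\avg_j|z_j|^2 .\label{eq:bessel}
\end{gather}
The last inequality is Bessel's, and it also holds for scalars $z_j$.

\subsection{Factorization of the solution}

Set $\Omega$ to zero outside $\cI\times\cJ$. Let $\cG$ be the intersection of $\mathcal E$ with the events
\[
\avg_{ij}\epsilon_{ij}^2\le2\bar\sigma^2,\qquad \|W^TW/n\|_\op\le2,\qquad \avg_i|w_i^T\Lambda w_i-\tr\Lambda|\le r^{2/3},
\]
each of which has probability tending to one. Outside $\cG$, redefine $\cI=\cJ=\emptyset$, $\Omega=0$ and $\hat X=0$. It then suffices to prove
\begin{equation}\label{eq:goal}
\E\|\hat X-M_{\cI\times\cJ}\|_*\le C\sqrt\eta\;r\sqrt{np}.
\end{equation}
Testing \eqref{eq:gap} on the indicator of a vertex gives $d_i\ge h/2$ for $i\in\cI$ and $e_j\ge h/2$ for $j\in\cJ$. Thus $q:=\avg_{ij}\Omega_{ij}\ge h/4$ on $\cG$.

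Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $\diag(d)^{1/2}\hat X\diag(e)^{1/2}/\sqrt{np}$, padded with zeros. The singular value decomposition gives vectors $x_i,y_j$, equal to zero outside $\cI$ and $\cJ$, such that
\[
\hat X_{ij}=\ip{x_i}{y_j},\qquad \avg_id_ix_ix_i^T=\avg_je_jy_jy_j^T=\diag(\lambda).
\]
On $\cG$, the pair $(M_{\cI\times\cJ},\alpha)$ is feasible. Use the factors $\Lambda^{1/2}w_i$ and $\Lambda^{1/2}v_j$ in \eqref{eq:norm}, and apply \eqref{eq:A3b}. This gives, with a deterministic remainder,
\begin{equation}\label{eq:energy}
2\sum_\ell\lambda_\ell=\avg_{ij}\Omega_{ij}(|x_i|^2+|y_j|^2)\le2q\tr\Lambda+o(r).
\end{equation}
Consequently, on the whole probability space,
\begin{equation}\label{eq:spec}
\sum_\ell\lambda_\ell\le Cr,\qquad\lambda_\ell\le Cr/\ell,\qquad\avg_ix_ix_i^T\preceq C\diag(\lambda),\qquad\avg_jy_jy_j^T\preceq C\diag(\lambda).
\end{equation}
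Let $\nu_j=(\hat\mu_j-\alpha_j)\one_{j\in\cJ}$ and $Z_{ij}=\hat X_{ij}+\nu_j-M_{ij}$. Then
\begin{equation}\label{eq:fit}
\avg_{ij}\Omega_{ij}Z_{ij}^2\le8\delta r,\qquad\avg_j\nu_j^2\le Cr^2 .
\end{equation}
The first bound follows from feasibility. The second follows from the first, because on $\cG$ we have $e_j\ge h/2$ on $\cJ$, $\avg_{ij}\hat X_{ij}^2\le C\sum_\ell\lambda_\ell^2\le Cr^2$ and $\avg_{ij}M_{ij}^2\le Cr$.

Split the coordinates $\ell$ of $x_i$ and $y_j$ into three blocks, indicated by superscripts:
\[
(1):\ \ell\le\delta r,\qquad(2):\ \delta r<\ell\le r/\delta,\qquad(3):\ \ell>r/\delta .
\]
Vectors in one block are extended by zeros when needed. By \eqref{eq:spec},
\begin{equation}\label{eq:mid}
\big\|\avg_jy_j^{(2)}y_j^{(2)T}\big\|_\op\le C/\delta .
\end{equation}
Let $A_*=|\cJ|^{-1}\sum_{j\in\cJ}y_j^{(2)}v_j^T$, with $A_*=0$ outside $\cG$. By \eqref{eq:bessel} and \eqref{eq:mid}, this matrix lies in the deterministic set
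\[
\mathcal K=\{A:\ \|A\|_\op\le C/\sqrt\delta,\ \|A\|_F\le C\sqrt r\}
\]
of maps from $\R^r$ to block (2). Fix a $\sqrt{\delta r}$-net of $\mathcal K$ in Frobenius norm, contained in $\mathcal K$ and of cardinality at most $\exp(C_\delta r^2)$. Let $\hat A$ be a net point nearest to $A_*$.

\subsection{The decoupling lemma}

\begin{lem}\label{lem:dec}
On an extension of the probability space, there are $\sigma$-fields $\cF_i$, random vectors $u_i\in\R^r$, random linear maps $A_i$ from $\R^r$ to block (2), and a pattern $\Omega'\le\Omega$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\hat A$, $\lceil rd_i\rceil$ and $A_i$ are $\cF_i$-measurable. The vector $u_i$ is $\mathcal N(0,\Id_r)$ and independent of $\cF_i$, and $\Eb|u_i-w_i|^2\le C\eta^2r$.
\item $\|A_i\|_\op\le1/\delta$, and $\E[|x_i|^2\mid\cF_i]=\|A_i\|_F^2+\E[|x_i-A_iu_i|^2\mid\cF_i]$.
\item $\Eb(\Omega_{ij}-\Omega'_{ij})\le C\eta$. For all $\cF_i$-measurable orthogonal $r\times r$ matrices $O_i$,
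\[
\Eb\,\Omega'_{ij}\big|\ip{y_j}{A_iO_iv_j}-\ip{\Lambda v_j}{O_iv_j}\big|\le C\eta r .
\]
\end{enumerate}
\end{lem}

\begin{proof}
All Gaussian noises and sampled indices introduced below are independent of each other and of everything defined so far.

\paragraph{Step 1: a perturbed residual.} Define the following noisy copies.
\begin{itemize}[itemsep=0pt]
\item Add $\mathcal N(0,\ell/r)$ noise to coordinate $\ell$ of $x_i^{(1)}$ and of $y_j^{(1)}$, to obtain $\tilde x_i^{(1)}$ and $\tilde y_j^{(1)}$.
\item Add $\mathcal N(0,\delta^2)$ noise to each coordinate of $y_j^{(2)}$, to obtain $\tilde y_j^{(2)}$.
\item Add $\mathcal N(0,1)$ noise to $\nu_j$, to obtain $\tilde\nu_j$.
\end{itemize}
The \emph{record} of column $j$ is $(j,\tilde y_j^{(1)},\tilde y_j^{(2)},\tilde\nu_j)$. Put
\[
a_i=(x_i^{(2)},w_i),\qquad b_j=(\tilde y_j^{(2)},-\Lambda v_j),\qquad c_{ij}=\ip{\tilde x_i^{(1)}}{\tilde y_j^{(1)}}+\tilde\nu_j,\qquad D_{ij}=\frac{\ip{a_i}{b_j}+c_{ij}}{\sqrt r}.
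\]
Then $\Eb|a_i|^2+\Eb|b_j|^2\le Cr$. By \eqref{eq:spec},
\[
\Eb(\sqrt rD_{ij}-Z_{ij})^2\le C\Big(\sum_{\ell\le\delta r}\Big(\frac\ell r\cdot\frac r\ell+\frac{\ell^2}{r^2}\Big)+\delta^2r+1+\E\sum_{\ell>r/\delta}\lambda_\ell^2\Big)\le C\delta r .
\]
The four terms come from block (1), block (2), the intercept, and the omitted block (3). With \eqref{eq:fit}, this gives $\Eb\,\Omega_{ij}D_{ij}^2\le C\delta$.

Call column $j$ \emph{good} if $|b_j|^2\le r/\delta$, and let
\[
\Omega'_{ij}=\Omega_{ij}\,\one\{j\text{ good}\}\,\one\{|D_{ij}|\le\eta\}.
\]
Markov's inequality gives $\Eb(\Omega_{ij}-\Omega'_{ij})\le C\delta+C\delta/\eta^2\le C\eta$.

Let $z_{jk}=\ip{b_j}{b_k}/r$ if both columns are good, and $z_{jk}=0$ otherwise. Thus $|z_{jk}|\le1/\delta$. We claim that $\E\avg_{j,k}\ip{b_j}{b_k}^2\le C_\delta r$. The average is the fourth power of the Schatten $4$-norm of the matrix with columns $b_j/\sqrt p$, so we may bound the three parts of $b_j$ separately. The part $y_j^{(2)}$ contributes at most $Cr/\delta$, by \eqref{eq:spec} and \eqref{eq:mid}. The part $\Lambda v_j$ contributes at most $\kappa^4r$. The noise has dimension $K\le r/\delta$ and contributes at most $K+K(K+2)/p\le C_\delta r$ in expectation. This proves the claim.

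It follows that $\E\avg_{j,k}|z_{jk}|^3\le C_\delta/r$. By H\"older's inequality and \eqref{eq:A3a},
\begin{equation}\label{eq:Theta}
\Theta:=\E\avg_{j,k}|\ip{v_j}{v_k}|\,z_{jk}^2\le(\rho r^2)^{1/3}(C_\delta/r)^{2/3}=o(1).
\end{equation}

\paragraph{Step 2: side information.} Let $N=\lceil1/\delta\rceil$ and $m=\lceil\sqrt{nr}\rceil$, so that $r/m\to0$ and $m/n\to0$. Draw $N$ batches, each of $m$ independent uniform column indices. The batches are common to all rows.

For row $i$, let $\cF_{i,0}$ be generated by $\hat A$, $\lceil rd_i\rceil$ and $\tilde x_i^{(1)}$. For $1\le t\le N$, obtain $\cF_{i,t}$ from $\cF_{i,t-1}$ by adding the records of the columns in batch $t$, together with
\[
\beta_{i,t}=a_i+g_{i,t}/\delta,\qquad\beta'_{i,t}=a_i+g'_{i,t}/\delta,
\]
where $g_{i,t}$ and $g'_{i,t}$ are standard Gaussian vectors.

We now bound the mutual information $I(w_i;\cF_{i,N})$. Adding independent $\mathcal N(0,\tau_\ell^2)$ noises to the coordinates of a random vector $\xi$ transmits at most $\sum_\ell\frac12\log(1+\E\xi_\ell^2/\tau_\ell^2)$ nats. This remains true conditionally on variables that are, jointly with $\xi$, independent of the noise. By concavity, the second moments may be averaged over rows or columns.

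Let $U$ be the information common to all rows, namely $\hat A$ and the sampled records. The record of a uniform column transmits at most
\[
\sum_{\ell\le\delta r}\tfrac12\log(1+Cr^2/\ell^2)+Cr/\delta^2+\tfrac12\log(1+Cr^2)\le C_\delta r
\]
nats, and a repeated column adds nothing. Since the $w_i$ are independent,
\[
\sum_iI(w_i;U)\le I(W;U)\le C_\delta(r^2+Nmr)=o(nr).
\]
On average over $i$, the variables specific to row $i$ add at most
\[
\log(r+1)+\sum_{\ell\le\delta r}\tfrac12\log(1+Cr^2/\ell^2)+N\delta^2\,\Eb|a_i|^2\le C\delta\log(e/\delta)\,r .
\]
The chain rule therefore gives $\avg_iI(w_i;\cF_{i,N})\le C\eta^2r$.

Talagrand's inequality \cite{talagrand} states that any law $P$ on $\R^r$ has a coupling with $\mathcal N(0,\Id_r)$ whose mean squared distance is at most $2\,\mathrm{KL}(P\,\|\,\mathcal N(0,\Id_r))$. Apply it to the conditional law of $w_i$ given $\cF_{i,N}$. We obtain $u_i\sim\mathcal N(0,\Id_r)$, independent of $\cF_{i,N}$, with $\E|u_i-w_i|^2\le2I(w_i;\cF_{i,N})$.

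Consider the matrix martingale $Q_{i,t}=\E[a_iu_i^T\mid\cF_{i,t}]$. The coordinates of $u_i$ are conditionally orthonormal, so $\Eb\|Q_{i,t}\|_F^2\le\Eb|a_i|^2\le Cr$. Martingale increments are orthogonal. Hence there is a deterministic $t\in\{0,\dots,N-1\}$ with
\begin{equation}\label{eq:stab}
\Eb\|Q_{i,t+1}-Q_{i,t}\|_F^2\le C\delta r .
\end{equation}
Fix this $t$, and put $\cF_i=\cF_{i,t}$ and $Q_i=Q_{i,t}$.

\paragraph{Step 3: linearization.} Let $\psi(x)=(\sin(x/\eta)/(x/\eta))^2$. This is the characteristic function of a symmetric probability measure $\varpi$ on $[-2/\eta,2/\eta]$. We have $0\le\psi\le1$, and $\psi\ge1/2$ on $[-\eta,\eta]$. The function $f(x)=\int_0^x\psi$ satisfies $|f|\le\pi\eta/2$, and $|f^{(l)}|\le(2/\eta)^{l-1}$ for $l\ge1$. For $\tau\ge0$, define
\[
f_\tau(x)=\int e^{\tau^2\xi^2/2}\,\frac{\sin(\xi x)}{\xi}\,\varpi(d\xi).
\]
For $\tau\le\delta^{-3/2}$, both $f_\tau$ and $f_\tau'$ are bounded by $C_\delta$. The generating function of the Hermite polynomials $\mathrm{He}_l$ gives
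\begin{equation}\label{eq:herm}
f_\tau(x+\tau\gamma)=\sum_{l\ge0}\frac{f^{(l)}(x)\,\tau^l}{l!}\mathrm{He}_l(\gamma),\qquad
f'_\tau(x+\tau\gamma)=\sum_{l\ge0}\frac{f^{(l+1)}(x)\,\tau^l}{l!}\mathrm{He}_l(\gamma).
\end{equation}

Let $O_i$ be as in (iii), and set $s_{ij}=\one\{j\text{ good}\}\operatorname{sign}(b_j^TQ_iO_iv_j)$. Both $s_{ij}$ and $c_{ij}$ are determined by $\cF_i$ and the record of column $j$. In the rest of this step and in the next, we drop the index $i$, and write $\beta,\beta',g,g'$ for the variables of round $t+1$. Define
\[
\Phi=\sqrt r\,\avg_js_jf(D_j)\,v_j,\qquad G=\avg_js_j\psi(D_j)\,v_jb_j^T .
\]
By \eqref{eq:bessel},
\begin{equation}\label{eq:PhiG}
|\Phi|\le C\eta\sqrt r,\qquad\Eb\|G\|_F^2\le Cr .
\end{equation}
Let $\tau_j=|b_j|/(\delta\sqrt r)$, which is at most $\delta^{-3/2}$ for good columns. Define
\[
\tilde\Phi=\sqrt r\,\avg_js_jf_{\tau_j}\Big(\frac{\ip\beta{b_j}+c_j}{\sqrt r}\Big)v_j,\qquad
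\tilde G=\avg_js_jf'_{\tau_j}\Big(\frac{\ip{\beta'}{b_j}+c_j}{\sqrt r}\Big)v_jb_j^T .
\]
The argument of $f_{\tau_j}$ is $D_j+\tau_j\gamma_j$, where $\gamma_j=\ip g{b_j}/|b_j|$. The vectors $g,g'$ are independent of $(s_j,b_j,D_j)_j$. Integrating over $g$, for good $j$ and $k$,
\[
\E_g\big[\tau_j^l\,\mathrm{He}_l(\gamma_j)\,\tau_k^{l'}\,\mathrm{He}_{l'}(\gamma_k)\big]=\one_{l=l'}\;l!\,(z_{jk}/\delta^2)^l .
\]
In the expansion \eqref{eq:herm} of $\tilde\Phi$, the terms $l=0$ and $l=1$ are $\Phi$ and $Gg/\delta$. In that of $\tilde G$, the term $l=0$ is $G$. Therefore
\begin{align*}
\E_g|\tilde\Phi-\Phi-Gg/\delta|^2&=r\avg_{j,k}s_js_k\ip{v_j}{v_k}\sum_{l\ge2}\frac{f^{(l)}(D_j)f^{(l)}(D_k)}{l!}\Big(\frac{z_{jk}}{\delta^2}\Big)^l,\\
\E_{g'}\|\tilde G-G\|_F^2&=r\avg_{j,k}s_js_k\ip{v_j}{v_k}\,z_{jk}\sum_{l\ge1}\frac{f^{(l+1)}(D_j)f^{(l+1)}(D_k)}{l!}\Big(\frac{z_{jk}}{\delta^2}\Big)^l .
\end{align*}
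Every term contains the factor $z_{jk}^2$, and $|z_{jk}|\le1/\delta$. So both right sides have expectation at most $C_\delta r\Theta$, which is $o(r)$ by \eqref{eq:Theta}.

Define $\check\Phi$ and $\check G$ like $\tilde\Phi$ and $\tilde G$, but averaging over batch $t+1$ in place of all columns. They are $\cF_{i,t+1}$-measurable. The batch indices are independent of the summands, and $\avg_j|v_j|^2=r$. Hence both mean squared sampling errors are at most $C_\delta r^2/m=o(r)$. We conclude that
\begin{equation}\label{eq:lin}
\Eb|\check\Phi-\Phi-Gg/\delta|^2=o(r),\qquad\Eb\|\check G-G\|_F^2=o(r).
\end{equation}

\paragraph{Step 4: testing against $u$.} Since $\beta=a+g/\delta$,
\[
\check Ga=\Phi+\big(\check G\beta-\check\Phi\big)+\big(\check\Phi-\Phi-Gg/\delta\big)-(\check G-G)g/\delta .
\]
Take the inner product with $O^Tu$ and apply $\Eb$. We bound the four terms on the right in turn.
\begin{itemize}[itemsep=0pt]
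\item The first contributes at most $C\eta r$, by \eqref{eq:PhiG}.
\item The second contributes zero. It is $\cF_{i,t+1}$-measurable, as is $O$, and $u$ is centered and independent of $\cF_{i,t+1}$.
\item The third contributes $o(r)$, by \eqref{eq:lin}.
\item The fourth contributes $o(r)$. Indeed, $\check G$ is built from $\beta'$, so $g$ is independent of $\check G-G$, and $\Eb|(\check G-G)g|^2=\Eb\|\check G-G\|_F^2=o(r)$.
\end{itemize}
The left side gives $\Eb\tr(O\check GQ_{i,t+1})$. Replacing $\check G$ by $G$ costs $o(r)$, by \eqref{eq:lin}. Replacing $Q_{i,t+1}$ by $Q_i$ then costs at most $C\sqrt\delta\,r$, by \eqref{eq:stab} and \eqref{eq:PhiG}. Thus $\Eb\tr(OGQ_i)\le C\eta r$. By the choice of the signs,
\[
\tr(OGQ_i)=\avg_j\one\{j\text{ good}\}\,\psi(D_{ij})\,|b_j^TQ_iO_iv_j|.
\]
Since $\Omega'_{ij}\le2\cdot\one\{j\text{ good}\}\,\psi(D_{ij})$, we obtain
\begin{equation}\label{eq:key}
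\Eb\,\Omega'_{ij}\,|b_j^TQ_iO_iv_j|\le C\eta r .
\end{equation}

\paragraph{Step 5: the matrices $A_i$.} The two blocks of $Q_i$ are $A_i^0=\E[x_i^{(2)}u_i^T\mid\cF_i]$ and $R_i=\E[w_iu_i^T\mid\cF_i]$. Thus
\[
b_j^TQ_iO_iv_j=\ip{\tilde y_j^{(2)}}{A_i^0O_iv_j}-\ip{\Lambda v_j}{R_iO_iv_j}.
\]
Obtain $A_i$ from $A_i^0$ by setting its singular values above $1/\delta$ to zero. Then
\[
\E[\ip{x_i}{A_iu_i}\mid\cF_i]=\tr(A_i^TA_i^0)=\|A_i\|_F^2=\E[|A_iu_i|^2\mid\cF_i].
\]
This proves (ii), and (i) follows from Step 2. For (iii), we make three replacements in \eqref{eq:key}. Each is bounded by Cauchy--Schwarz, \eqref{eq:bessel} and $\Eb\|A_i^0\|_F^2\le Cr$.
\begin{itemize}[itemsep=0pt]
\item Replacing $R_i$ by $\Id$ costs $C\eta r$, since $\Eb\|R_i-\Id\|_F^2\le\Eb|w_i-u_i|^2\le C\eta^2r$.
\item Replacing $\tilde y_j^{(2)}$ by $y_j^{(2)}$ costs $C\sqrt\delta\,r$, since $\Eb|\tilde y_j^{(2)}-y_j^{(2)}|^2\le\delta r$.
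\item Replacing $A_i^0$ by $A_i$ costs $C\sqrt\delta\,r$. To see this, expand $A_i^0-A_i$ in singular vectors and use \eqref{eq:mid}:
\[
\avg_j|\ip{y_j^{(2)}}{(A_i^0-A_i)O_iv_j}|\le C\delta^{-1/2}\|A_i^0-A_i\|_*\le C\delta^{1/2}\|A_i^0\|_F^2 .
\]
\end{itemize}
Finally, $A_i$ takes its values in block (2), so $y_j^{(2)}$ may be replaced by $y_j$. As $\sqrt\delta\le\eta$, this proves (iii).
\end{proof}

\subsection{End of the proof}

Note that $\one_{i\in\cI}=\one\{\lceil rd_i\rceil>0\}$ is $\cF_i$-measurable. Also, Lemma~\ref{lem:dec}(ii) gives $\Eb\|A_i\|_F^2+\Eb|x_i-A_iu_i|^2\le Cr$.

\paragraph{The computation of the toy example.} Multiply the identity of Lemma~\ref{lem:dec}(ii) by $\lceil rd_i\rceil/r$, which is within $1/r$ of $d_i$. This gives
\[
\Eb\,d_i|x_i|^2=\Eb\,d_i\|A_i\|_F^2+\Eb\,d_i|x_i-A_iu_i|^2+O(1).
\]
Since $\|A_i^TA_i\|_F\le\delta^{-2}\sqrt r$, condition \eqref{eq:A3b} gives $\avg_j\Omega_{ij}|A_iv_j|^2\le d_i\|A_i\|_F^2+o(r)$. With \eqref{eq:energy}, we get
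\[
\Eb\,d_i|x_i-A_iu_i|^2+\Eb\,\Omega_{ij}\big(|A_iv_j|^2+|y_j|^2\big)\le2\,\E[q]\tr\Lambda+o(r).
\]
On the other hand, Lemma~\ref{lem:dec}(iii) with $O_i=\Id$, together with \eqref{eq:A3b}, gives
\[
\Eb\,\Omega'_{ij}\ip{y_j}{A_iv_j}\ge\E[q]\tr\Lambda-C\eta r .
\]
Subtract twice this inequality from the previous one. On the entries with $\Omega_{ij}=1$ and $\Omega'_{ij}=0$, use $|a|^2+|b|^2\ge|a-b|^2/2$. We obtain
\begin{equation}\label{eq:local}
\Eb\,\one_{i\in\cI}|x_i-A_iu_i|^2+\Eb\,\Omega_{ij}|y_j-A_iv_j|^2\le C\eta r .
\end{equation}

\paragraph{Using connectivity.} For two rows $i$ and $i'$, apply \eqref{eq:A3b} to $(A_i-A_{i'})^T(A_i-A_{i'})$. This gives
\begin{align*}
\avg_{i,i',j}\Omega_{ij}\Omega_{i'j}\|A_i-A_{i'}\|_F^2
&\le\avg_{i,i',j}\Omega_{ij}\Omega_{i'j}|(A_i-A_{i'})v_j|^2+o(r)\\
&\le4\avg_{ij}\Omega_{ij}|y_j-A_iv_j|^2+o(r).
\end{align*}
For $j\in\cJ$, let $T_j$ be the mean of the $A_i$ over the rows observed in column $j$. Then
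\[
\avg_i\Omega_{ij}\|A_i-T_j\|_F^2=\frac1{2e_j}\avg_{i,i'}\Omega_{ij}\Omega_{i'j}\|A_i-A_{i'}\|_F^2 .
\]
With \eqref{eq:local}, it follows that $\Eb\,\Omega_{ij}\|A_i-T_j\|_F^2\le C\eta r$.

On $\cG$, apply \eqref{eq:gap} to each matrix entry of $(A_i)$ and $(T_j)$. Let $A_\bullet$ be their volume-weighted mean, with $A_\bullet=0$ outside $\cG$. Then $\|A_\bullet\|_\op\le1/\delta$ and
\[
\Eb\,\one_{i\in\cI}\|A_i-A_\bullet\|_F^2\le C\eta r .
\]
Combining this with \eqref{eq:local}, \eqref{eq:bessel} and $e_j\ge h/2$ gives $\Eb\,\one_{j\in\cJ}|y_j-A_\bullet v_j|^2\le C\eta r$. On $\cG$,
\[
A_*-A_\bullet=\frac1{|\cJ|}\sum_{j\in\cJ}(y_j^{(2)}-A_\bullet v_j)v_j^T+A_\bullet\,\frac1{|\cJ|}\sum_{j\in\cJ}(v_jv_j^T-\Id).
\]
The first term is controlled by \eqref{eq:bessel}. By \eqref{eq:A3b} and duality, the second has Frobenius norm at most $2\rho\sqrt r/\delta$. Since $\|\hat A-A_*\|_F^2\le\delta r$, we get $\E\|\hat A-A_\bullet\|_F^2\le C\eta r$. Therefore
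\begin{equation}\label{eq:global}
\Eb\,\one_{i\in\cI}\|A_i-\hat A\|_F^2+\Eb\,\one_{j\in\cJ}|y_j-\hat Av_j|^2+\Eb\,\one_{i\in\cI}|x_i-\hat Au_i|^2\le C\eta r .
\end{equation}
For the last term we used \eqref{eq:local} and the independence of $u_i$ from $\one_{i\in\cI}(A_i-\hat A)$.

\paragraph{Identifying $\hat A^T\hat A$.} Let $H=\hat A^T\hat A-\Lambda$. Since $\hat A\in\mathcal K$, we have $\|H\|_*\le Cr$ and $\|H\|_F\le C_\delta\sqrt r$. Choose an orthogonal matrix $O$, as a function of $\hat A$, such that $HO=|H|:=(H^2)^{1/2}$. Then
\[
v_j^T|H|v_j=\big(\ip{y_j}{A_iOv_j}-\ip{\Lambda v_j}{Ov_j}\big)-\ip{y_j-\hat Av_j}{A_iOv_j}-\ip{\hat Av_j}{(A_i-\hat A)Ov_j}.
\]
Lemma~\ref{lem:dec}(iii), \eqref{eq:global} and Cauchy--Schwarz give $\Eb\,\Omega'_{ij}\,v_j^T|H|v_j\le C\sqrt\eta\,r$. By \eqref{eq:A3b}, replacing $v_j^T|H|v_j$ by $\|H\|_*$ costs $o(r)$. Replacing $\Omega'$ by $\Omega$ then costs $C\eta r$. Since $q\ge h/4$ on $\cG$,
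\begin{equation}\label{eq:H}
\E\,\one_\cG\|H\|_*\le C\sqrt\eta\,r .
\end{equation}

\paragraph{The error bound.} On $\cI\times\cJ$,
\[
\hat X_{ij}-M_{ij}=\ip{x_i}{y_j-\hat Av_j}+\ip{x_i-\hat Au_i}{\hat Av_j}+\ip{u_i-w_i}{\Lambda v_j}+u_i^THv_j .
\]
Apply \eqref{eq:nuc} to each of the four matrices, restricted to $\cI\times\cJ$. By \eqref{eq:global} and Lemma~\ref{lem:dec}(i), the first three have expected nuclear norm at most $C\sqrt\eta\,r\sqrt{np}$. Factor the fourth through $|H|^{1/2}$. Its expected nuclear norm is at most
\[
\sqrt{np}\,\big(\Eb\,\one_{i\in\cI}\,u_i^T|H|u_i\big)^{1/2}\big(\E\,\one_\cG\|H\|_*\big)^{1/2}\le\sqrt{np}\;\E\,\one_\cG\|H\|_*,
\]
because $u_i$ is independent of $\one_{i\in\cI}|H|$. With \eqref{eq:H}, this proves \eqref{eq:goal}. Since $\sqrt\eta=\delta^{1/6}$, the theorem follows.\qed

\section{Proofs of Theorem \ref{thm:ppca} and Corollary \ref{cor:half}}\label{app:ppca}

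\subsection{Pruning the pattern}

The first part of the next lemma is the usual Cheeger argument, given here in our normalization.

\begin{lem}\label{lem:prune}
Suppose that a rectangle has gap less than $h$. From a minimizing eigenvector in \eqref{eq:gap}, one can find a nonempty set $S$ of its vertices, of at most half its volume, whose cut inside the rectangle is at most $\sqrt{2h}\vol(S)$. If $\phi_\theta(\Omega)>2\sqrt{2h}$, Step 1 of Algorithm 1 deletes total volume less than $\theta$ and returns an $h$-admissible rectangle.
\end{lem}

\begin{proof}
For a function $F$ on the vertices of the rectangle, let $\mathcal Q(F)$ be the left side of \eqref{eq:gap}, and let $\|F\|$ be the $L^2(\vol)$ norm. Subtract a median from the eigenvector. Its positive part or its negative part is then a function $F\ge0$ with $\mathcal Q(F)<h\|F\|^2$, supported on at most half the volume. By Cauchy--Schwarz,
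\[
\int_0^\infty\cut\{F^2>s\}\,ds=\frac1{np}\sum_{\text{edges }(i,j)}|F_i^2-F_j^2|\le\sqrt{2\mathcal Q(F)}\,\|F\|<\sqrt{2h}\int_0^\infty\vol\{F^2>s\}\,ds .
\]
So some level set has the required property.

At every stage, the union $R$ of the deleted sets satisfies $\cut(R)\le\sqrt{2h}\vol(R)\le2\sqrt{2h}$. At the first stage with $\vol(R)\ge\theta$, we would also have $\vol(R)\le1+\theta/2\le2-\theta$. This contradicts the bound on $\phi_\theta$. As $\theta\le1/2$, the final rectangle is $h$-admissible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ppca}}

Theorem~\ref{thm:main} holds along every sequence of mechanisms and rectangles. So, for each fixed $h$, the supremum of its expectation over all mechanisms and rectangles tends to zero. By a diagonal argument, this remains true for some sequence $h\to0$, which we use in the algorithm.

If the pattern is asymptotically connected, Lemma~\ref{lem:prune} shows that the deleted volume is $o_P(1)$, and that the rectangle is $h$-admissible with probability tending to one. Hence $\|\hat X-M_{\cI\times\cJ}\|_*=o_P(r\sqrt{np})$.

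We have $\avg_i\big||w_i|^2-r\big|=o_P(r)$ and $\avg_j\big||v_j|^2-r\big|\le\rho r$. So the deleted rows and columns contribute $o_P(r)$ to $\avg_i|w_i|^2$ and to $\avg_j|\Lambda v_j|^2$. By \eqref{eq:nuc},
\begin{equation}\label{eq:cons}
\|\hat X-M\|_*=o_P(r\sqrt{np}).
\end{equation}
If the gap of the full rectangle is bounded below and nothing is deleted, \eqref{eq:cons} follows directly from Theorem~\ref{thm:main}.

With probability tending to one, the $r$ nonzero singular values of $M$ lie between $3\sqrt{np}/(4\kappa)$ and $2\kappa\sqrt{np}$. Step 3 then moves each singular value of $\hat X$ by at most twice its distance to the corresponding singular value of $M$. By Mirsky's inequality,
\[
\|\hat M-M\|_*\le3\|\hat X-M\|_*,\qquad|\hat r-r|\le4\kappa\|\hat X-M\|_*/\sqrt{np}=o_P(r).
\]
Since $\|\hat M-M\|_\op\le4\kappa\sqrt{np}$, it follows that $\|\hat M-M\|_F^2=o_P(npr)$. Next,
\[
\|\hat B^T\hat B-B^TB\|_F\le\frac{4\kappa\sqrt{np}}n\|\hat M-M\|_F+\|B^T(W^TW/n-\Id)B\|_F=o_P(p\sqrt r),
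\]
while $\|B^TB\|_F\ge p\sqrt r/\kappa^2$.

For the means, let $V=\avg_{ij}(M_{ij}-\hat M_{ij}+\epsilon_{ij})^2\one_{\cI\times\cJ}(i,j)$. Jensen's inequality and $e_j\ge h/2$ give
\[
\frac1p\sum_{j\in\cJ}(\hat\alpha_j-\alpha_j)^2\le2V/h,\qquad V=o_P(r).
\]
This suffices when the gap is bounded below by a constant, which then plays the role of $h$.

When $h\to0$ we need $V=o_P(hr)$. Let $\zeta$ be the deleted volume. We first bound the error on the rectangle without a term in $\zeta$. The matrices
\[
S_1=\frac1n\sum_{i\in\cI}w_iw_i^T,\qquad S_2=\frac1p\sum_{j\in\cJ}v_jv_j^T
\]
are within $o_P(\sqrt r)$ of $(|\cI|/n)\Id$ and $(|\cJ|/p)\Id$ in Frobenius norm, uniformly over all rectangles. For $S_2$ this is \eqref{eq:A3b}. For $S_1$ it is the bound on $T_J$ in Appendix~\ref{app:sec2}, applied to the $w_i$. When $\zeta\le1/4$, the same holds for their square roots.

The leading $r$ singular values of $M_{\cI\times\cJ}/\sqrt{np}$ are those of $S_1^{1/2}\Lambda S_2^{1/2}$. By Mirsky's inequality, they are within $o_P(r)$ in $\ell^1$ of the singular values of $(|\cI||\cJ|/np)^{1/2}\Lambda$, which lie in $[3/(4\kappa),\kappa]$. The argument used above for Step 3 now gives, on $\{\zeta\le1/4\}$,
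\[
\|\hat M-M_{\cI\times\cJ}\|_*\le3\|\hat X-M_{\cI\times\cJ}\|_*+o_P(r\sqrt{np}),
\]
with a remainder that depends on neither $h$ nor the mechanism. So, with probability tending to one,
\[
V/r\le24\kappa\,\|\hat X-M_{\cI\times\cJ}\|_*/(r\sqrt{np})+o_P(1),
\]
with a remainder of the same kind. Choose $h\to0$ in the diagonal argument slowly enough that the supremum in the first paragraph is $o(h)$ and this remainder is $o_P(h)$. Then $V=o_P(hr)$.

In both cases $\sum_{j\in\cJ}(\hat\alpha_j-\alpha_j)^2=o_P(pr)$, while $\tr(B^TB)\ge pr/\kappa^2$. Finally, $\hat Y_{ij}-Y_{ij}=(\hat\alpha_j-\alpha_j)+(\hat M_{ij}-M_{ij})-\epsilon_{ij}$, which gives the imputation bound.\qed

\subsection{Proof of Corollary \ref{cor:half}}

Case (i) implies case (ii) with constants $2a$ and $1/2$. In case (ii), let $\mathcal Q_i=\avg_j\Omega_{ij}(s_i-t_j)^2$, $\mathcal Q=\avg_i\mathcal Q_i$ and $\bar s=\avg_is_i$. Summing over the columns shared by two rows gives $a(s_i-s_{i'})^2\le2(\mathcal Q_i+\mathcal Q_{i'})$. Hence $\avg_i(s_i-\bar s)^2\le2\mathcal Q/a$. Moreover,
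\[
b\avg_j(t_j-\bar s)^2\le\avg_{ij}\Omega_{ij}(t_j-\bar s)^2\le2\mathcal Q+4\mathcal Q/a .
\]
So the full rectangle has gap at least $ab/8$, and Theorem~\ref{thm:ppca} applies.

For the last claim, observe only two diagonal blocks of size $(n/2)\times(p/2)$. The vertices of one block form a set of volume $1$ and cut $0$. The proof of Proposition~\ref{prop:nec} applies with no further entries hidden.\qed

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

Let $I\times J$ be the hidden block. For $g\sim\mathcal N(0,1)$, set
\[
\pi_0=\mathbb P(|g|>1)\approx0.317,\qquad a^2=(1-\pi_0)\,\E[g^2;|g|>1]\approx0.547,\qquad b^2=\E[g^2;|g|\le1]\approx0.199 .
\]
Both $|I|/n$ and $|J|/p$ tend to $\pi_0<1/3$. Let $\tilde W=\diag(d)^{1/2}W/\sqrt n$ and $\tilde B=B\diag(e)^{1/2}/\sqrt p$. The Gram matrices $\tilde W^T\tilde W$ and $\tilde B\tilde B^T$ are within $o_P(1)$ in operator norm of
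\[
\Delta=\diag(a^2+b^2,\,1-\pi_0^2,\dots,1-\pi_0^2).
\]

(i) Let $u$ and $v$ be the first column of $\tilde W$ and the first row of $\tilde B$, normalized to unit length. Write $\tilde W=U_0S_1$ and $\tilde B^T=V_0S_2$ in polar form. Then $S_1S_2=\Delta+o_P(1)$, whose orthogonal polar factor is $\Id+o_P(1)$. So every subgradient $G$ of the nuclear norm at $\tilde W\tilde B$ satisfies $\|G\|_\op\le1$ and $|Gv-u|=o_P(1)$.

If $M$ were optimal, some subgradient would vanish on $I\times J$. This would force $|u_I|\le|v_{J^c}|+o_P(1)$. But $|u_I|^2\to a^2/(a^2+b^2)$ and $|v_{J^c}|^2\to b^2/(a^2+b^2)$, and $a>b$. For the unweighted norm, the same argument applies with $\Delta=\Id$ and $a^2=1-b^2$.

(ii) For fixed $r$, we have $\|M\|_\Omega/\sqrt{np}\to\tr\Delta$ and $\|M\|_*/\sqrt{np}\to r$. In $M=\sum_\ell W_{.\ell}B_{\ell.}$, multiply the hidden block of the first term by $b^2/a^2$. The resulting matrix is feasible. After weighting and normalizing, the singular values of the modified term tend to those of
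\[
\begin{pmatrix}b^2&ab\\ab&b^2\end{pmatrix},
\]
whose nuclear norm is $2ab$. Each other term has limiting norm $1-\pi_0^2$. By the triangle inequality, the optimal value is at most $\|M\|_\Omega-((a-b)^2-o_P(1))\sqrt{np}$. Therefore
\[
\|\hat X-M\|_*\ge\|\hat X-M\|_\Omega\ge\big((a-b)^2-o_P(1)\big)\sqrt{np},
\]
and $(a-b)^2\approx0.086>0.08$.\qed

\end{document}
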